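# When Do Attributes Determine Substitutes and Complements? Comparative Statics of Quadratic Logit Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bundle demand model of Lanier, Large and Quah (2022), each of $L$ goods is a vector of $K$ latent attributes. It is tempting to read an obtuse angle between two such vectors as complementarity. We ask when this reading is valid for a consumer with quasi-linear quadratic utility and logit shocks. Call an attribute matrix *stable* if no cross-price effect changes sign as tastes and prices vary.

Suppose that goods are sold in single units, or that quantities are unlimited and every good has a duplicate. Then a matrix is stable at all noise levels if and only if it is assembled, by two explicit operations, from systems that are complements up to changes of sign.

With unlimited quantities and any fixed noise level, the patterns of linear dependence found in stable matrices are exactly those of series-parallel networks. The goods must therefore lie on at most $2K-1$ lines. In the same setting, once $L\ge K+2$, almost every matrix makes every pair of goods complements in some circumstances and substitutes in others.

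JEL classification: C35, D11, D12

Keywords: bundle demand, complements, substitutes, product embeddings, correlation inequalities

## 1 Introduction

We study what the position of goods in an attribute space says about the signs of cross-price effects. Lanier, Large and Quah (2022), henceforth LLQ, estimate twelve latent attributes for each of 7,500 supermarket goods. They close by asking how the cosine between two attribute vectors relates to price complementarity. The natural guess is the *cosine rule*: goods at an acute angle are substitutes, and goods at an obtuse angle are complements. If the rule held, an estimated embedding would sign millions of cross-price effects without any computation of demand.

The difficulty appears already in LLQ's teashop. Tea, biscuits and cake have attribute vectors $(1,-0.5,0)$, $(0,1,1.2)$ and $(0.5,1.1,0.8)$. The customer's taste vector is $(5,5,1)$ and her price coefficient is one. Tea and cake have inner product $-0.05$, so the rule calls them complements. In this model they are price complements exactly when the odds ratio between buying tea and buying cake exceeds one.

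| Price of biscuits | Odds ratio | Tea and cake are |
|---|---|---|
| £1 | 0.57 | substitutes |
| £7 | 1.04 | complements |

*Table 1: The teashop, with tea and cake priced at £1. The first row uses LLQ's own prices.*

Dearer cake sends the customer to biscuits, and biscuits go well with tea. When biscuits are cheap, this indirect route outweighs the direct one. We want to know which attribute matrices are immune to such reversals.

Three kinds are familiar. The goods may all be complements, they may interact along a tree, or they may form a hierarchy of nests of substitutes. Our main result, Theorem 1, shows how these mechanisms can be combined and proves that no other mechanism works at every noise level. Its condition is necessary and sufficient when goods are sold in single units, and also when quantities are unlimited and each good has a duplicate. In the language of probability, it classifies the Ising models whose correlations keep their signs under all external fields and temperatures.

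One consequence answers LLQ's question for quasi-linear utility, at their own noise level. A table of cosines determines the sign of every cross-price effect if and only if the goods divide into two camps, with no acute angle inside a camp and no obtuse angle between camps.

We then turn to systems with many more goods than attributes, keeping quantities unlimited and the noise level fixed. Theorem 2 identifies the linear dependences that a stable matrix can have. With twelve attributes, the goods must lie on at most 23 lines. Theorem 3 shows that, generically, every pair changes sign once $L\ge K+2$. Theorem 4 treats attributes drawn from a density that is positive on a cube $(0,\delta)^K$. Any given group of goods then displays every conceivable sign pattern in a large enough market.

Section 2 reviews related work and Section 3 sets out the model. Section 4 contains the classification and describes what survives of the cosine rule. Section 5 treats large systems and Section 6 concludes. Proofs are in the Appendix.

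## 2 Literature

### 2.1 Substitutes and complements

It is classical that complementarity in utility need not be complementarity in demand; see Samuelson (1974). Gentzkow (2007) shows that the two agree in a discrete choice between bundles of two goods. Ruiz, Athey and Blei (2020) measure complementarity through product embeddings. The link between joint purchase and price complementarity in the present model is due to LLQ.

For indivisible goods without noise, the signs of price effects are fixed under gross substitutes (Kelso and Crawford, 1982) and under its two-group version (Sun and Yang, 2006). Hirai and Murota (2004) show that quadratic gross substitutes correspond to tree metrics. Theirs is the closest earlier classification, and it concerns a single sign pattern. Candogan, Ozdaglar and Parrilo (2015) study valuations on trees. Baldwin and Klemperer (2019) give a general language for restrictions on price effects. Theorem 1 covers all sign patterns at once, with logit noise.

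### 2.2 Correlation inequalities and networks

Our sufficiency proof combines two known sources of correlation inequalities. Positive dependence comes from Fortuin, Kasteleyn and Ginibre (1971) and Ahlswede and Daykin (1978). Negative dependence comes from log-concavity, as in Efron (1965) and Pemantle (2000). We join them using translation submodularity (Murota, 2003). Halikias, Klartag and Slomka (2021) make a related use of the Ahlswede–Daykin theorem.

Balance in signed graphs is due to Harary (1953). Our decomposition is a signed and weighted relative of Burlet and Uhry's (1984) construction of parity graphs. Series-parallel networks govern the direction of electrical currents (Duffin, 1965) and the comparative statics of optimal flows (Granot and Veinott, 1985). Those authors start from a network, whereas Theorem 2 derives one.

Mikulincer and Sohn (2025) approximate the covariance matrix when there is one attribute and interactions are weak. Their bound is in operator norm and does not sign individual entries.

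## 3 The model

Good $\ell\in\{1,\dots,L\}$ has attribute vector $\alpha_\ell\in\mathbb R^K$. Let $A=[\alpha_1,\dots,\alpha_L]$ and $G=A'A$. For a set $R$ of goods, $A_R$ collects the corresponding columns and $G_R=A_R'A_R$.

The consumer picks a bundle $q$ from a menu $Q$. We consider the *unit menu* $Q=\{0,1\}^L$ of the teashop and the *unlimited menu* $Q=\mathbb N_0^L$ of LLQ's formal model. At prices $p\in\mathbb R^L_{++}$ she maximizes

$$b'Aq-\|Aq\|^2-d\,p'q+\sigma\varepsilon_q .$$

Here $b\in\mathbb R^K$ is her taste vector, $d>0$ is fixed, and the $\varepsilon_q$ are independent standard Gumbel variables. Her choice probabilities are

$$f(q\,|\,b,p)\ \propto\ \exp\Big(-\big(\|Aq-b/2\|^2+d\,p'q\big)/\sigma\Big).\tag{1}$$

This is the quasi-linear case of LLQ's standard Qua model. They normalize the *noise level* $\sigma$ to one. After rescaling $b$ and $p$, the matrix $tA$ at noise level $\sigma$ behaves like $A$ at noise level $\sigma/t^2$.

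The weights in (1) are at most $e^{-dp'q/\sigma}$. Hence all moments are finite and continuous in $(A,b,p)$. Let $x=\mathbf E[q]$ be expected demand. Differentiating (1) gives

$$\frac{\partial x_i}{\partial p_j}=-\frac d\sigma\operatorname{Cov}(q_i,q_j).\tag{2}$$

Goods $i\neq j$ are *complements* at $(b,p)$ if this derivative is negative, and *substitutes* if it is positive. Equivalently, their *lift* $\rho_{ij}=\mathbf E[q_iq_j]/(x_ix_j)$ is above or below one.

**Definition 1** *Fix the menu. The matrix $A$ is* stable *at noise level $\sigma$ if no two goods are complements at one $(b,p)$ and substitutes at another.*

As all prices tend to infinity, $\rho_{ij}\to e^{-2G_{ij}/\sigma}$. So the signs in a stable system must be those of the cosine rule whenever $G_{ij}\ne0$.

If the first attribute of every good is positive, any reversal can be shown by a single consumer. Replace each taste vector $b$ involved by $b^*=(t,0,\dots,0)'$, and replace $p$ by $p+A'(b^*-b)/d$. For large $t$ these prices are positive, and (1) is unchanged.

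## 4 Comparative statics

### 4.1 The stable matrices

Two distinct goods are *linked* if $G_{ij}\ne0$.

**Definition 2** *A set $T$ of goods is* balanced *if there are signs $\epsilon_k\in\{\pm1\}$ with $\epsilon_k\epsilon_lG_{kl}\le0$ for all distinct $k,l\in T$. The* load *of good $i$ in a set $V\ni i$ is*

$$\lambda_i(V)=\max\Big\{\sum_{k\in T\setminus\{i\}}|G_{ik}|\ :\ i\in T\subseteq V,\ T\text{ balanced}\Big\}.$$

*We write $\lambda_i$ when $V$ contains all goods.*

The signs $\epsilon_k$ describe the two camps mentioned in the Introduction. The load is the largest total pull that other goods can exert on good $i$ without conflicting among themselves.

**Definition 3** *A set $V$ of goods is* decomposable *if one of the following holds.*

1. *$V$ is balanced.*
2. *(Gluing.) $V$ is the union of two decomposable proper subsets $V_1,V_2$ that share at most one good, and no good of $V_1\setminus V_2$ is linked to a good of $V_2\setminus V_1$.*
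3. *(Splitting.) There are distinct $i,j\in V$ and a sign $\eta$ such that $V\setminus\{j\}$ is decomposable and*
$$G_{jk}=\eta\,G_{ik}\ \text{ for all }k\in V\setminus\{i,j\},\qquad \eta\,G_{ij}\ge\lambda_i(V\setminus\{j\}).$$

*The matrix $A$ is decomposable if the set of all goods is.*

With $\eta=1$, splitting divides a good into two varieties. They interact identically with everything else, and they crowd each other out by at least the load of the original good. The two operations may alternate any number of times.

**Theorem 1**

1. *On either menu, if $A$ is not decomposable, then it is unstable at every sufficiently small noise level.*
2. *On the unit menu, a decomposable matrix is stable at every noise level, with signs that do not depend on $\sigma$.*
3. *On the unlimited menu, the same is true of a decomposable matrix with $\|\alpha_\ell\|^2\ge\lambda_\ell$ for all $\ell$. A decomposable matrix satisfies these inequalities whenever each good has a* duplicate*, meaning another good with the same attribute vector.*

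*Thus, on the unit menu, and on the unlimited menu with duplicates, $A$ is stable at all noise levels if and only if it is decomposable.*

The proof also gives a test for decomposability that uses polynomially many arithmetic operations.

For three goods, the condition says that either $G_{12}G_{13}G_{23}\le0$, or the two smallest of $|G_{12}|,|G_{13}|,|G_{23}|$ are equal. The teashop has inner products $-0.5$, $-0.05$ and $2.06$, so it fails.

Splitting depends on the lengths of the attribute vectors. An analyst who knows only their angles is left with the first case of Definition 3.

**Corollary 1** *Fix either menu and any noise level, and let $A$ have nonzero columns. Every matrix with the same pairwise cosines as $A$ is stable if and only if the set of all goods is balanced.*

At most $2K$ nonzero vectors in $\mathbb R^K$ can have pairwise nonpositive inner products. So cosines alone never sign all the cross-price effects of more than $2K$ goods.

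### 4.2 What remains of the cosine rule

Suppose the consumer buys the goods in a set $R$ in large quantities. We call them *staples*. By adjusting them, she can roughly offset any change of attributes within their span. What matters for two other goods is then the part of their attributes that the staples cannot supply.

**Proposition 1** *Take the unlimited menu and any noise level. Let the columns of $A_R$ be linearly independent, and let $\alpha^\perp$ denote the component of $\alpha$ orthogonal to their span. For distinct $i,j\notin R$,*

$$\inf_{b,p}\ \log\rho_{ij}\ \le\ -\frac2\sigma\,(\alpha_i^\perp)'\alpha_j^\perp\ \le\ \sup_{b,p}\ \log\rho_{ij}.\tag{3}$$

*If the columns indexed by $S=R\cup\{i,j\}$ are linearly independent, then also*

$$\inf_{b,p}\ \frac{\partial x_i}{\partial p_j}\ \le\ -\frac d2\,(G_S^{-1})_{ij}\ \le\ \sup_{b,p}\ \frac{\partial x_i}{\partial p_j}.\tag{4}$$

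We call $(\alpha_i^\perp)'\alpha_j^\perp$ the *partial inner product* given $R$. It has the same sign as the middle term of (4). That term does not depend on $\sigma$, so the reversals it produces need not be small.

Proposition 1 shows that part 3 of Theorem 1 needs some condition beyond decomposability. Let $G$ have rows $(1,2,1)$, $(2,9,1)$ and $(1,1,5)$. This system is decomposable. Yet goods 2 and 3 have inner product $1$, and partial inner product $-1$ given good 1.

Although the cosine rule can fail for individual pairs, it is always right on average.

**Proposition 2** *Take either menu, any noise level and any $(b,p)$. For every set $I$ of goods,*

$$\sum_{i\in I,\ j\notin I}G_{ij}\,\frac{\partial x_i}{\partial p_j}\ \ge\ 0,$$

*with equality only if no good in $I$ is linked to a good outside $I$.*

## 5 Many goods and few attributes

Throughout this section the menu is unlimited and the noise level is fixed, as in LLQ.

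The *matroid* of $A$ is the list of its linearly independent sets of columns. We call a matroid *series-parallel* if its elements can be identified with the edges of a graph with no $K_4$ minor, so that the independent sets are the forests. Loops and multiple edges are allowed.

**Theorem 2** *A matroid is the matroid of some stable attribute matrix if and only if it is series-parallel. In particular, the columns of a stable $K\times L$ matrix lie on at most $2K-1$ lines through the origin, and this bound is attained for every $K\ge 1$.*

One unstable pair is enough to violate Definition 1. In fact instability typically affects all pairs.

**Theorem 3**

1. *If $L\ge K+2$, then for Lebesgue-almost every $K\times L$ matrix, every two goods are complements at some $(b,p)$ and substitutes at another. If $L\le K+1$, a nonempty open set of matrices is stable.*
2. *Let $K\ge2$ and $L\ge K+2$, and let every $K$ columns be linearly independent. For each good $i$, and all but at most two goods $j\neq i$, the partial inner products of $i$ and $j$ take both signs.*

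The proof of part 1 uses the indivisibility of goods. Part 2 shows that, for nearly all pairs, a change of staples is enough. Its geometric content is known for uniform oriented matroids (Cordovil and Duchet, 1990).

One might still hope that a small $K$ restricts which signs can occur together. It need not, even when $K=1$.

**Theorem 4** *Let $\alpha_1,\alpha_2,\dots$ be drawn independently from a density on $\mathbb R^K$ that is positive on $(0,\delta)^K$ for some $\delta>0$. Fix $n\ge2$. Almost surely, the following holds for all large $L$. Every labelling of the pairs among goods $1,\dots,n$ as complements or substitutes is realized at some $(b,p)$ in the market of goods $1,\dots,L$.*

Theorem 4 concerns signs only. The effects constructed in its proof may be very small.

## 6 Conclusion

In the quasi-linear LLQ model, two goods with an obtuse angle are complements when all other goods are priced out of the basket. For all signs to persist across tastes, prices and noise levels, the system must be built by gluing and splitting. With unlimited quantities, a generic embedding of many goods in few dimensions is unstable at any given noise level. A report that two goods are complements should therefore name the consumer and the prices to which it applies.

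Two questions remain open. We have not classified the matrices that are stable at one given noise level; on the unlimited menu we have classified their matroids. Nor have we closed the gap between parts 1 and 3 of Theorem 1 when some good has $\|\alpha_\ell\|^2<\lambda_\ell$.

## 7 Appendix

### 7.1 Proofs of Propositions 1 and 2

For a function $F$ on $\mathbb R^K$, write

$$D_{ij}F(y)=F(y+\alpha_i+\alpha_j)-F(y+\alpha_i)-F(y+\alpha_j)+F(y).$$

The following lemma supplies all our reversals. Its set $X$ is empty except in the proof of Theorem 4.

**Lemma 1** *Let $I,R,X$ be disjoint sets of goods. On the unit menu, let $\mathcal N=\{0,1\}^R$ and $X=\emptyset$. On the unlimited menu, let $\mathcal N=\mathbb Z^R$ and assume that $A_R$ has independent columns. For $w\in(0,1)^X$ define*

$$\Theta(y)=\sum_{n\in\mathcal N}\ \sum_{m\in\mathbb N_0^X}\ \Big(\prod_{k\in X}w_k^{m_k}\Big)\exp\big(-\|y+A_Rn+A_Xm\|^2/\sigma\big).$$

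*For each $y$ there is a sequence of $(b,p)$ along which $\log\rho_{ij}\to D_{ij}\log\Theta(y)$ for all distinct $i,j\in I$.*

*Proof.* The function $\Theta$ is positive and bounded. Give each $k\in X$ the price with $e^{-dp_k/\sigma}=w_k$. Give each $i\in I$ the price with $e^{-dp_i/\sigma}=t$, where $0<t<1$. On the unit menu set $b=-2y$. On the unlimited menu set $b=2(MA_R\mathbf 1-y)$ for a positive integer $M$, and write $q_R=M\mathbf 1+n$.

Send the prices outside $I\cup R\cup X$ to infinity, then the prices in $R$ to zero, and then $M$ to infinity. By dominated convergence, the first two moments of $q_I$ tend to those of the law proportional to

$$t^{\sum_{i\in I}q_i}\,\Theta(y+A_Iq_I).$$

Under this law, as $t\to0$,

$$\mathbf E[q_i]\sim t\,\frac{\Theta(y+\alpha_i)}{\Theta(y)},\qquad \mathbf E[q_iq_j]\sim t^2\,\frac{\Theta(y+\alpha_i+\alpha_j)}{\Theta(y)}.$$

A diagonal sequence gives the claim. ∎

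When $A_R$ has independent columns spanning $W$, define

$$\theta_R(y)=\sum_{n\in\mathbb Z^R}\exp\big(-\|y+A_Rn\|^2/\sigma\big),\qquad y\in W.$$

This function is smooth, positive and periodic under the lattice $A_R\mathbb Z^R$. By Poisson summation, its Fourier coefficient $\hat\theta_R(\xi)$ at a dual lattice point $\xi$ is a positive constant times $e^{-\pi^2\sigma\|\xi\|^2}$. We write $e_\xi(y)=\exp(2\pi\sqrt{-1}\,\xi'y)$.

*Proof of Proposition 1.* Apply Lemma 1 with $I=\{i,j\}$. We have $\Theta(y)=e^{-\|y^\perp\|^2/\sigma}\,\theta_R(y-y^\perp)$. The first factor contributes $-\frac2\sigma(\alpha_i^\perp)'\alpha_j^\perp$ to $D_{ij}\log\Theta$. The second contributes two translates of $\log\theta_R$ minus two others, which averages to zero over a period cell. So the middle term of (3) is an average of limits of $\log\rho_{ij}$, and (3) follows.

For (4), treat all of $S$ as the set $R$ was treated in the proof of Lemma 1, and price out the other goods. The covariance matrix of $q_S$ tends to that of the law on $\mathbb Z^S$ proportional to $\exp((h'n-n'G_Sn)/\sigma)$. Here $h=-2A_S'y$ is arbitrary.

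The normalizing constant $Z(h)$ is $\exp(h'G_S^{-1}h/(4\sigma))$ times a smooth positive periodic function of $h$. The covariance matrix $\sigma^2\nabla^2\log Z$ therefore averages to $\frac\sigma2G_S^{-1}$ over a period cell. Now use (2). ∎

*Proof of Proposition 2.* Let $\tilde f$ be the product of the marginal laws of $q_I$ and $q_{I^c}$. Then

$$\log\frac{f(q)}{\tilde f(q)}=-\frac2\sigma\sum_{i\in I,\ j\notin I}G_{ij}q_iq_j+u(q_I)+v(q_{I^c}).$$

The functions $u$ and $v$ grow at most quadratically, because the marginal probability of $q_I$ lies between $f(q_I,0)$ and one, and likewise for $q_{I^c}$. Take the expectation under $f$, subtract the expectation under $\tilde f$, and use (2). In terms of the Kullback–Leibler divergence,

$$\mathrm{KL}(f\,\|\,\tilde f)+\mathrm{KL}(\tilde f\,\|\,f)=\frac2d\sum_{i\in I,\ j\notin I}G_{ij}\frac{\partial x_i}{\partial p_j}.$$

The left side is nonnegative and vanishes only if $f=\tilde f$. In that case, comparing the four bundles that contain at most one unit each of $i$ and $j$, and nothing else, gives $G_{ij}=0$. Aminian et al. (2021) use the same identity in learning theory. ∎

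### 7.2 Proof of Theorem 1

The links form a graph on the goods. Give the link $kl$ the sign $s_{kl}=-\operatorname{sign}G_{kl}$. The sign of a path or cycle is the product of the signs of its links. A set is balanced if and only if it contains no negative cycle (Harary, 1953).

For distinct $i,j$ in a set $T$, let $\kappa_T(i,j)$ be the weight of a minimum cut between them, ignoring the pair $ij$ itself. That is, minimize $\sum|G_{kl}|$ over all divisions of $T$ into a part containing $i$ and a part containing $j$, where the sum runs over the separated pairs other than $ij$. We say that signs $(\epsilon_k)_{k\in T}$ *fit off $ij$* if $\epsilon_k\epsilon_lG_{kl}\le0$ for all pairs of distinct goods in $T$ other than $ij$.

The proof rests on three lemmas. The first says that an indirect route can transmit at least its minimum cut.

**Lemma 2** *Take either menu. Suppose that $\epsilon$ fits off $ij$ on $T$ and that $\kappa_T(i,j)>\epsilon_i\epsilon_jG_{ij}$. Then for all small $\sigma$ there is $(b,p)$ with $\epsilon_i\epsilon_j\operatorname{Cov}(q_i,q_j)>0$.*

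The second is combinatorial. It uses two properties, both inherited by subsets of goods.

**(P)** Any two chordless paths with the same endpoints have the same sign.

**(C)** If $\epsilon$ fits off $ij$ on $T$ and $\epsilon_i\epsilon_jG_{ij}>0$, then $|G_{ij}|\ge\kappa_T(i,j)$.

**Lemma 3** *A set of goods satisfying (P) and (C) is decomposable.*

For the third, call $g:\mathbb Z\to[0,\infty)$ *log-concave* if its support is a nonempty interval and $g(u)^2\ge g(u-1)g(u+1)$ for all $u$. A nonnegative function $\phi$ on $\mathbb Z^2$ is *TP$_2$* if $\phi(u,v)\phi(u',v')\ge\phi(u,v')\phi(u',v)$ whenever $u<u'$ and $v<v'$.

Given a set $V$, let $\hat G$ be $G_V$ with its diagonal replaced by the loads $\lambda_\ell(V)$. Given finitely supported log-concave functions $(g_\ell)_{\ell\in V}$, define

$$\phi_i(u)=\sum_{q\in\mathbb Z^V:\ q_i=u}e^{-q'\hat Gq/\sigma}\prod_{\ell\ne i}g_\ell(q_\ell),\qquad \phi_{ij}(u,v)=\sum_{q\in\mathbb Z^V:\ q_i=u,\ q_j=v}e^{-q'\hat Gq/\sigma}\prod_{\ell\ne i,j}g_\ell(q_\ell).$$

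**Lemma 4** *If $V$ is decomposable, there are signs $\tau_{ij}$ such that, for all $\sigma$ and all such $(g_\ell)$, every $\phi_i$ is log-concave and every $\phi_{ij}(u,\tau_{ij}v)$ is TP$_2$.*

*Proof of Theorem 1.* For part 1, Lemma 3 shows that (P) or (C) fails.

Suppose (P) fails for two paths from $i$ to $j$. The paths differ, so $i$ and $j$ are not linked. On either path, choose signs with $\epsilon_k\epsilon_l=s_{kl}$ along each link. These fit off $ij$, the minimum cut is positive, and $\epsilon_i\epsilon_j$ is the sign of the path. By Lemma 2, the covariance of $q_i$ and $q_j$ takes both signs for all small $\sigma$.

Suppose (C) fails. For all small $\sigma$, Lemma 2 gives a covariance with the sign of $G_{ij}$. High prices give the opposite sign. This proves part 1.

For parts 2 and 3, put

$$g_\ell(u)=\exp\Big(\big((b'\alpha_\ell-dp_\ell)u-(G_{\ell\ell}-\lambda_\ell)u^2\big)/\sigma\Big)$$

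for $u\in\{0,\dots,c\}$, and $g_\ell=0$ elsewhere. This function is log-concave if $c=1$ or if $G_{\ell\ell}\ge\lambda_\ell$. When (1) is restricted to $\{0,\dots,c\}^L$, the law of $(q_i,q_j)$ is proportional to $g_i(u)g_j(v)\phi_{ij}(u,v)$.

A TP$_2$ law has nonnegative covariance (Fortuin, Kasteleyn and Ginibre, 1971). So Lemma 4 gives $\tau_{ij}\operatorname{Cov}(q_i,q_j)\ge0$. Take $c=1$ for the unit menu, and let $c\to\infty$ for the unlimited menu.

It remains to treat duplicates. We use the following consequence of (C):

$$\begin{gathered}\text{if } G_{ij}>0 \text{ and } G_{ik}=G_{jk}\text{ for all }k\in V\setminus\{i,j\},\\ \text{then } G_{ij}\ge\lambda_i(V\setminus\{j\}).\end{gathered}\tag{5}$$

To see this, take a balanced $T\subseteq V\setminus\{j\}$ containing $i$, and extend its signs by $\epsilon_j=\epsilon_i$. They fit off $ij$ on $T\cup\{j\}$. Every cut between $i$ and $j$ separates each other good $k$ from one of them. Hence $\kappa_{T\cup\{j\}}(i,j)\ge\sum_{k\in T\setminus\{i\}}|G_{ik}|$, and (C) gives (5).

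A decomposable matrix satisfies (C), since otherwise part 2 would contradict the argument for part 1. Let $j$ duplicate $i$. If $\alpha_i=0$ then $\lambda_i=0$, so assume $\alpha_i\neq0$. By (5), a balanced set without $j$ contributes at most $G_{ij}=\|\alpha_i\|^2$ to the load of $i$. A balanced set containing $i$ and $j$ contains no other neighbour of $i$, since that would form a negative triangle. So $\lambda_i\le\|\alpha_i\|^2$. ∎

#### 7.2.1 Proof of Lemma 2

Let $R=T\setminus\{i,j\}$. We may assume that $A_R$ has independent columns. Indeed, suppose $A_Rc=0$ with $c\ne0$, and put $\tilde c_k=\epsilon_k|c_k|$. Since the signs fit, $\|A_R\tilde c\|^2\le\|A_Rc\|^2=0$. For each $l\in T$ outside the support of $c$,

$$0=\epsilon_l\,\alpha_l'A_R\tilde c=-\sum_k|G_{lk}|\,|c_k| .$$

So the support of $c$ has no link to the rest of $T$. Deleting it leaves $\kappa_T(i,j)$ unchanged, and we repeat as needed.

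Apply Lemma 1 with $I=\{i,j\}$ and $y=-\frac12A_T\mathbf 1$. The four values of $\Theta$ in $D_{ij}\log\Theta(y)$ are sums of $\exp(-\|A_Tz\|^2/(4\sigma))$, one for each $(z_i,z_j)\in\{\pm1\}^2$. The other coordinates of $z$ range over $\{\pm1\}$ on the unit menu, and over the odd integers on the unlimited menu.

Let $m_+$ and $m_-$ be the minima of $\|A_Tz\|^2$ subject to $z_iz_j=\epsilon_i\epsilon_j$ and $z_iz_j=-\epsilon_i\epsilon_j$ respectively. By the symmetry $z\mapsto-z$,

$$\lim_{\sigma\to0}\ \epsilon_i\epsilon_j\,\sigma\,D_{ij}\log\Theta(y)=\tfrac12(m_--m_+).$$

Let $z$ attain $m_-$, and put $\tilde z_k=\epsilon_k|z_k|$. Then $\tilde z$ is admissible for $m_+$. The signs of $\epsilon_kz_k$ divide $T$ into two parts that separate $i$ from $j$. Summing over the separated pairs $kl$,

$$m_--m_+\ \ge\ \|A_Tz\|^2-\|A_T\tilde z\|^2=-4\sum\epsilon_k\epsilon_lG_{kl}|z_k||z_l|\ \ge\ 4\big(\kappa_T(i,j)-\epsilon_i\epsilon_jG_{ij}\big)>0 .$$

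Here we used $|z_k|\ge1$ for all $k$ and $|z_i|=|z_j|=1$. So $\epsilon_i\epsilon_jD_{ij}\log\Theta(y)>0$ for all small $\sigma$, and Lemma 1 completes the proof. ∎

#### 7.2.2 Proof of Lemma 3

We use induction on the size of the set $V$. If $V$ is balanced, we are done. If its graph is disconnected or has a cut vertex, gluing applies. So assume that $V$ is unbalanced and 2-connected.

By (P), a chordless cycle of length at least four is positive: compare its two arcs between a pair of unlinked goods. A shortest negative cycle is chordless, so $V$ contains a negative triangle.

Among links that lie in negative triangles, choose $ij$ with $|G_{ij}|$ largest. Changing the sign of $\alpha_j$ preserves (P), (C) and decomposability, so assume $G_{ij}>0$. Let $N$ be the set of $k\in V\setminus\{i,j\}$ with $G_{ik}G_{jk}>0$. These are the goods that complete a negative triangle with $ij$, so $N\neq\emptyset$. Let $N'$ be the set of the other goods in $V\setminus\{i,j\}$ that are linked to $i$ or $j$.

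*Step 1: $G_{ik}=G_{jk}$ for $k\in N$.* In a negative triangle we can choose signs that fit off any one link, and that link then has $\epsilon\epsilon G>0$. So (C) gives

$$|G_{ik}|\ge\min(|G_{ij}|,|G_{jk}|)=|G_{jk}|.$$

The reverse inequality follows by symmetry.

*Step 2: if $k\in N$ and $l\in N'$, neither $ikl$ nor $jkl$ is a negative triangle.* By symmetry, suppose that $ikl$ is one. Choose signs on $T=\{i,j,k,l\}$ that make $\epsilon\epsilon G$ negative on $ij$, $jk$ and $il$.

Because $ijk$ is negative, $\epsilon_i\epsilon_kG_{ik}>0$. Because $ikl$ is negative, $\epsilon_k\epsilon_lG_{kl}<0$. Because $l\notin N$, we have $\epsilon_j\epsilon_lG_{jl}\le0$. So the signs fit off $ik$. The paths $i,j,k$ and $i,l,k$ share no link, and hence

$$\kappa_T(i,k)\ge\min(|G_{ij}|,|G_{jk}|)+\min(|G_{il}|,|G_{lk}|)>|G_{jk}|=|G_{ik}| .$$

This contradicts (C).

*Step 3: no path in $V\setminus\{i,j\}$ joins $N'$ to $N$.* Take a shortest such path, from $l\in N'$ to $k\in N$, and let $s$ be its sign. It is chordless, and its interior goods are linked to neither $i$ nor $j$.

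If $l$ is linked to both $i$ and $j$, then $s_{li}=-s_{lj}$, while $s_{ki}=s_{kj}$. So closing the path through one of $i$ and $j$ gives a negative cycle.

Otherwise $l$ is linked to only one of them, say $i$. Apply (P) to $l,i,j$ and to our path extended from $k$ to $j$. Since $s_{ij}=-1$, we get $-s_{li}=s\,s_{kj}=s\,s_{ki}$. So closing the path through $i$ gives a negative cycle.

In both cases the negative cycle is chordless. It is therefore a triangle, contrary to Step 2.

*Step 4: $N'$ is empty.* Otherwise, let $E$ be a component of $V\setminus\{i,j\}$ that meets $N'$. By Step 3, $E$ is disjoint from $N$ and has no link to it. By 2-connectedness, both $i$ and $j$ have neighbours in $E$. Take a shortest path in $E$ from a neighbour $l$ of $i$ to a neighbour $l'$ of $j$, and let $s$ be its sign. We claim that

$$s_{il}\,s\,s_{l'j}=-1 .$$

If $l=l'$, this holds because $l\notin N$. If $l\ne l'$, then $i,l,\dots,l',j$ is a chordless cycle of length at least four. That cycle is positive and $s_{ij}=-1$, so the claim holds again.

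Now take any $k\in N$. The paths $l,i,k$ and $l,\dots,l',j,k$ are chordless. By the claim they have opposite signs, which contradicts (P).

Steps 1 and 4 give $G_{ik}=G_{jk}$ for all $k\in V\setminus\{i,j\}$. By (5), $G_{ij}\ge\lambda_i(V\setminus\{j\})$. By induction $V\setminus\{j\}$ is decomposable, so splitting applies. ∎

#### 7.2.3 Proof of Lemma 4

We use the theorem of Ahlswede and Daykin (1978). Let $f_1,\dots,f_4$ be finitely supported nonnegative functions on $\mathbb Z^V$ with $f_1(q)f_2(r)\le f_3(q\wedge r)f_4(q\vee r)$ for all $q,r$. Then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

We also use three facts from Karlin (1968); all sums below are finite.

- Convolution preserves log-concavity.
- If $g$ is log-concave, then $g(v-u)$ is TP$_2$.
- If $\phi$ and $\psi$ are TP$_2$ and $g\ge0$, then $\sum_t\phi(u,t)g(t)\psi(t,v)$ is TP$_2$.

We follow the three cases of Definition 3. Changing the sign of $\alpha_\ell$ amounts to replacing $q_\ell$ by $-q_\ell$. This preserves log-concavity and reverses the signs $\tau_{\ell j}$, so we may do it freely.

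*Balanced sets.* We may assume that $G_{kl}\le0$ for $k\ne l$. The loads are $\lambda_k(V)=\sum_{l\ne k}|G_{kl}|$, so

$$q'\hat Gq=\sum_{k<l}|G_{kl}|(q_k-q_l)^2 .$$

Thus $H(q)=e^{-q'\hat Gq/\sigma}$ satisfies $H(q)H(r)\le H(q\wedge r)H(q\vee r)$ and $H(q-\mathbf 1)=H(q)$.

The first property survives multiplication by nonnegative functions of single coordinates. Apply the Ahlswede–Daykin theorem to the summands of $\phi_{ij}(u,v')$, $\phi_{ij}(u',v)$, $\phi_{ij}(u,v)$ and $\phi_{ij}(u',v')$. This shows that $\phi_{ij}$ is TP$_2$, without using log-concavity.

Next let $F(q)=H(q)\prod_{\ell\ne i}g_\ell(q_\ell)$. For all integers $a,a'$,

$$g_\ell(a-1)\,g_\ell(a')\le g_\ell(a\wedge a')\,g_\ell\big((a\vee a')-1\big).$$

This is an equality if $a\ge a'$, and follows from log-concavity if $a<a'$. Hence

$$F(q-\mathbf 1)F(r)\le F(q\wedge r)\,F\big((q\vee r)-\mathbf 1\big).$$

Restrict the four functions in this inequality to arguments whose $i$th coordinates are $u$, $u+1$, $u$ and $u+1$ respectively. The Ahlswede–Daykin theorem gives $\phi_i(u-1)\phi_i(u+1)\le\phi_i(u)^2$.

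*Gluing.* If $V_1$ and $V_2$ are disjoint, all sums factor and the claims follow. Suppose they share the good $k$. A set is balanced exactly when its intersections with $V_1$ and $V_2$ are. So $\lambda_k(V)=\lambda_k(V_1)+\lambda_k(V_2)$, and the other loads are unchanged. Consequently $q'\hat Gq$ is the sum of the forms of the two parts, which we mark by superscripts.

For goods in $V_1\setminus\{k\}$, summing out $V_2\setminus\{k\}$ replaces $g_k$ by the log-concave function $g_k\phi_k^2$. The inductive hypothesis then applies. Moreover $\phi_k=\phi_k^1\phi_k^2$, and $\phi_{ik}(u,t)=\phi^1_{ik}(u,t)\phi^2_k(t)$ for $i\in V_1\setminus\{k\}$. The same holds with the two parts exchanged. Finally, for $i\in V_1\setminus\{k\}$ and $j\in V_2\setminus\{k\}$,

$$\phi_{ij}(u,v)=\sum_t\phi^1_{ik}(u,t)\,g_k(t)\,\phi^2_{kj}(t,v).$$

This has the required property with $\tau_{ij}=\tau_{ik}\tau_{kj}$.

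*Splitting.* Assume $\eta=1$, let $a=G_{ij}$, and mark the objects of $V\setminus\{j\}$ by the superscript $0$. No balanced set contains $i$, $j$ and a third good linked to them. It follows that $\lambda_i(V)=\lambda_j(V)=\max(a,\lambda_i^0)=a$, and that the other loads are unchanged.

Let $r$ be obtained from $q$ by merging goods $i$ and $j$, so that $r_i=q_i+q_j$. Then

$$e^{-q'\hat Gq/\sigma}=e^{-r'\hat G^0r/\sigma}\,\psi(r_i),\qquad \psi(t)=e^{-(a-\lambda_i^0)t^2/\sigma}.$$

The function $\psi$ is log-concave because $a\ge\lambda^0_i$. For goods other than $i$ and $j$, apply the inductive hypothesis with $(g_i*g_j)\psi$ in place of $g_i$. For the remaining functions, with $k\ne i,j$,

$$\phi_{ij}(u,v)=(\psi\phi_i^0)(u+v),\qquad \phi_i(u)=\sum_vg_j(v)\,(\psi\phi_i^0)(u+v),$$

$$\phi_{ik}(u,v)=\sum_tg_j(t-u)\,\psi(t)\,\phi^0_{ik}(t,v).$$

The first has the required property with $\tau_{ij}=-1$. The second is a convolution of log-concave functions. The third has the required property with $\tau_{ik}=\tau^0_{ik}$. The functions $\phi_j$ and $\phi_{jk}$ are treated in the same way. ∎

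These arguments also give the test mentioned after Theorem 1. Decomposability is equivalent to (P) and (C), so it passes to subsets. Check for balance, and then for a gluing, in which case recurse on the two parts. If neither is present, take the heaviest link $ij$ in a negative triangle, rejecting if there is none. Recurse on $V\setminus\{j\}$ and check the splitting conditions. Loads are computed by the three rules just derived.

#### 7.2.4 Proof of Corollary 1

Balance depends only on the cosines. In the balanced case of Lemma 4, the TP$_2$ property did not use log-concavity. So the proof of Theorem 1 shows that a balanced matrix is stable on both menus, whatever the lengths of its columns.

Conversely, suppose that every matrix with the cosines of $A$ is stable. Scaling all columns together is equivalent to changing $\sigma$. So each of these matrices is stable at every noise level, and satisfies (P) and (C). If the goods are not balanced, (P) yields a negative triangle $ijk$. Lengthen $\alpha_k$ until $|G_{ij}|<\min(|G_{ik}|,|G_{jk}|)$. This violates (C). ∎

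### 7.3 Proofs of Theorems 2, 3 and 4

We use the following standard facts (Duffin, 1965; Brylawski, 1971; Oxley, 2011).

- A matroid is series-parallel if and only if it has no minor isomorphic to $U_{2,4}$ (four pairwise independent vectors in a plane) or to $M(K_4)$ (the matroid of the complete graph on four vertices).
- A series-parallel matroid is a direct sum of single elements and of matroids obtained from two parallel edges by repeatedly doubling or subdividing an edge.
- A simple graph on $m\ge2$ vertices with no $K_4$ minor has at most $2m-3$ edges, and this bound is attained.

*Proof of Theorem 2.* Every minor of the matroid of $A$ is represented by some of the vectors $\beta_\ell=\alpha_\ell^\perp$, taken orthogonal to a suitable independent set $R$. We show that each forbidden minor gives a pair with partial inner products of both signs. By Proposition 1, $A$ is then unstable. The comparison of these two signs is unaffected by multiplying any vector by a nonzero scalar.

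Suppose the minor is $U_{2,4}$. After sign changes, label its vectors $\beta_1,\dots,\beta_4$ by increasing angle in $[0,\pi)$. The line through $\beta_2$ separates $\beta_1$ from $\beta_3$, and the line through $\beta_4$ does not. So goods 1 and 3 have a negative partial inner product given $R\cup\{2\}$, and a positive one given $R\cup\{4\}$.

Suppose the minor is $M(K_4)$. Its six vectors span a space of dimension three. Its four triangles span four planes, no three of which contain a common line. The functionals defining these planes can therefore be scaled to sum to zero. Use them as coordinates $(t_1,\dots,t_4)$. Each of the six vectors lies in exactly two planes, so up to scale they are the vectors $u_a-u_c$, where $u_1,\dots,u_4$ are the coordinate vectors.

The plane spanned by $u_1-u_3$ and $u_2-u_4$ is $t_1+t_3=0$. The vectors $u_1-u_2$ and $u_3-u_4$ lie strictly on the same side of it. The plane spanned by $u_1-u_4$ and $u_2-u_3$ is $t_1+t_4=0$, and those two vectors lie on opposite sides of it. Adding either spanning pair to $R$ gives the two signs. This proves necessity.

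For sufficiency, we construct a decomposable matrix with $\|\alpha_\ell\|^2=\lambda_\ell$ for each summand with at least two elements. Start from two goods with the single attribute $1$.

To double an edge $i$, add a duplicate of good $i$. This is a splitting with $G_{ij}=\lambda_i$, and the equalities persist.

To subdivide an edge $i$, add a new attribute and a new good. Good $i$ and the new good each have one unit of the new attribute. No other good has any, and the new good has no other attribute. Every minimal dependent set containing $i$ gains the new good, and the others are unchanged, which is the effect of subdivision. The only new link joins these two goods and has weight one, so this is a gluing. It adds one to both $\lambda_i$ and $\|\alpha_i\|^2$, and the new good has load and squared length one.

Represent each single-element summand by a zero vector or a unit vector, and place different summands in orthogonal subspaces. Part 3 of Theorem 1 shows that the resulting matrix is stable. Its number of rows is its rank. The bound $2K-1$ and its attainment follow from the edge count above. ∎

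*Proof of Theorem 3.* For almost every $A$, every set $R$ of $K$ columns is a basis. Also, for almost every $A$, we have $e_\xi(\alpha_i)\ne1$ for every such $R$, every $i\notin R$ and every nonzero $\xi$ in the dual lattice of $A_R\mathbb Z^R$. These are countably many conditions, each failing on a null set.

Given $i$ and $j$, choose such an $R$ avoiding both. In Lemma 1 we then have $\Theta=\theta_R$. The function $D_{ij}\log\theta_R$ is continuous and periodic, with mean zero. Its Fourier coefficient at $\xi$ is that of $\log\theta_R$ multiplied by

$$(e_\xi(\alpha_i)-1)(e_\xi(\alpha_j)-1).$$

Since $\theta_R$ is not constant, one of these coefficients is nonzero. So $D_{ij}\log\theta_R$ takes both signs, and by Lemma 1 so does the covariance.

If $L\le K+1$, take $L$ vertices of a regular simplex centred at the origin. All nearby matrices have negative off-diagonal inner products, so they are stable by Corollary 1.

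For part 2, take any three goods other than $i$, and a set $R$ of $K-2$ further goods. The residuals of $i$ and the three goods represent $U_{2,4}$. Apply the argument in the proof of Theorem 2, measuring angles from the residual of $i$. One of the three goods has partial inner products of both signs with $i$. ∎

*Proof of Theorem 4.* Condition on $\alpha_1,\dots,\alpha_n$. Almost surely the points $0$, $\alpha_i$ and $\alpha_i+\alpha_j$, for $i<j\le n$, are all distinct. Fix the desired covariance signs $\tau_{ij}$.

It is enough to find finitely many further attribute vectors in $(0,\delta)^K$, and one $(b,p)$, that produce these signs strictly. By continuity, nearby vectors also work. The sequence almost surely contains such vectors, and any other goods can be given high prices. There are only finitely many labellings.

Choose a basis $A_R$ of vectors in $(0,\delta/K)^K$, so that its open period cell lies in $(0,\delta)^K$. Rescale it slightly so that the points above remain distinct modulo its lattice; only countably many scales fail. Write $\theta=\theta_R$.

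Choose a real trigonometric polynomial $F$, periodic under this lattice, with

$$F(0)=F(\alpha_i)=0,\qquad F(\alpha_i+\alpha_j)=\tau_{ij}.$$

Fix $M$ so large that $D_{ij}(\theta+MF)(0)$ has sign $\tau_{ij}$ for all pairs, and that

$$c_\xi=1+M\hat F(\xi)/\hat\theta(\xi)$$

is nonzero for all $\xi\neq0$. Only finitely many $c_\xi$ differ from one, and $c_{-\xi}=\overline{c_\xi}$. Choose logarithms with the same symmetry and with $\log1=0$. For large $C$, the function

$$\nu(\beta)=C+\sum_{\xi\ne0}(\log c_\xi)\,e_{-\xi}(\beta)$$

is real and positive. For $\xi\neq0$, the average of $\nu\,(e_\xi-1)$ over the cell is $\log c_\xi-C$.

Divide the cell into $J$ equal small parallelepipeds by a regular grid. Let $X$ consist of $J$ goods located at their centres $\beta_1,\dots,\beta_J$, and put $w_k=\nu(\beta_k)/J$. Summing geometric series, the function $\Theta$ of Lemma 1 satisfies

$$\Theta(y)\prod_k(1-w_k)=\sum_\xi\hat\theta(\xi)\,e_\xi(y)\prod_k\frac{1-w_k}{1-w_ke_\xi(\beta_k)} .$$

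Each product on the right has modulus at most one, and equals one at $\xi=0$. For $\xi\ne0$, its logarithm is a Riemann sum for the average of $\nu\,(e_\xi-1)$, up to an error $O(1/J)$. So the product tends to $e^{-C}c_\xi$ as the grid is refined. Since $\hat\theta$ is summable, the right side converges uniformly to

$$\hat\theta(0)+e^{-C}\big(\theta(y)+MF(y)-\hat\theta(0)-M\hat F(0)\big).$$

Applying $D_{ij}$ to the logarithm of this limit at $y=0$ gives

$$e^{-C}\,\frac{D_{ij}(\theta+MF)(0)}{\hat\theta(0)}+O(e^{-2C}).$$

This has sign $\tau_{ij}$ for large $C$. Fix such a $C$, and then a fine enough grid. Lemma 1 with $I=\{1,\dots,n\}$ supplies the required $(b,p)$. ∎
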